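\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\BB}{\mathfrak{b}}

\begin{document}

\title{Short proofs of the high order Mar\v{c}enko-Pastur theorem\\
and of the moment-cumulant formula\\ for tensors of even order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonnin showed that the moments of a suitably normalized Wishart tensor of order $p\geq 2$, built from independent centered entries with bounded moments, converge to those of a free Poisson law of order $p$. We give a short proof, with the same bias $\cO(1/N)$ and variance $\cO(1/N^2)$, in which no graph or partition is enumerated. One estimate reduces the question to the moments of a chi-square variable, and even and odd orders are handled together. We also deduce the tensorial moment-cumulant formula from its matrix case, for even $p$, and for odd $p$ when the trace invariants with a bridge vanish.
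\end{abstract}

\section{Introduction}

Gurau \cite{Gurau} attached to a tensor a sequence of moments which extends the normalized traces of the powers of a matrix, and found their limit for Gaussian symmetric tensors. This limit is universal \cite{BonninWigner}. Starting from the freeness for tensors of Bonnin and Bordenave \cite{BB}, Bonnin \cite{Bonnin} then built a free convolution for these moments. His main limit theorem is a Mar\v{c}enko-Pastur theorem in every order, and his convolution rests on a functional equation between moments and free cumulants.

This note gives new proofs of these two results.
\begin{itemize}
\item[-] For the functional equation, we count the maps above a given map in the non-crossing poset. In the absence of bridges this count does not depend on the order of the tensor, so the matrix case gives the answer.
\item[-] For the limit theorem, we bound the classical cumulants of the moments. This one bound controls the variance, reduces the problem to Gaussian entries, and allows us to exchange an expectation with a logarithm. What remains is a one-variable computation.
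\end{itemize}
We begin with the definitions. Throughout, $p\geq 2$ and $[n]=\{1,\ldots,n\}$.

\paragraph{Maps and moments.}
A \emph{map} on the vertex set $[n]$ is a perfect matching $\BB$ of the set $[n]\times[p]$ of half-edges. It defines a $p$-regular multigraph, with edge set $E(\BB)$ and $\gamma(\BB)$ connected components. A \emph{bridge} is an edge which lies on no cycle. For $T\in(\dR^N)^{\otimes p}$, the \emph{trace invariant} of $\BB$ is
\[
\BB(T)=N^{-\gamma(\BB)}\sum_{j:E(\BB)\to[N]}\ \prod_{v=1}^n T_{j(v,1),\ldots,j(v,p)},
\]
where $j(v,a)$ is the value of $j$ on the edge containing $(v,a)$. With $\cC_n$ the set of connected maps on $[n]$, the \emph{moments} of $T$ are $m_0(T)=1$ and
\begin{equation}\label{eq:mom}
m_n(T)=\frac{1}{p^{n-1}(n-1)!}\sum_{\BB\in\cC_n}\BB(T).
\end{equation}
This form of the definition is taken from \cite{JKM}. It is the sum over connected rooted unlabeled maps used in \cite{Gurau,Bonnin}, since such a map has $p^{n-1}(n-1)!$ labelings which respect the cyclic orders and put the root at $(1,1)$. If $T$ is not symmetric, \eqref{eq:mom} averages over these labelings.

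\paragraph{Poset and free cumulants.}
A \emph{switch} replaces two edges $\{a,b\},\{c,d\}$ by $\{a,c\},\{b,d\}$. Write $\BB'<\BB$ if the two maps differ by a switch and $\gamma(\BB')=\gamma(\BB)+1$. The \emph{non-crossing poset} of \cite{BB} is generated by these relations. The numbers $\kappa_\BB(T)$ are defined recursively by
\begin{equation}\label{eq:cum}
\BB(T)=\sum_{\BB'\leq\BB}\kappa_{\BB'}(T).
\end{equation}
The \emph{free cumulant} $\kappa_n(T)$ is given by \eqref{eq:mom} with $\kappa_\BB(T)$ in place of $\BB(T)$, and $\kappa_0(T)=1$.

\subsection{Main results}

The two statements below are Theorems 1 and 5 of \cite{Bonnin}, in the version of December 2026. An earlier version stated the first without a restriction for odd $p$, and the second with other constants. Remarks \ref{rk:odd} and \ref{rk:norm} show that both corrections are necessary.

Consider the formal series $M_T(z)=\sum_{n\geq0}m_n(T)z^n$ and $C_T(z)=\sum_{n\geq0}\kappa_n(T)z^n$.

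\begin{theorem}[Moment-cumulant formula]\label{thm:MC}
Assume that $p$ is even, or that $\BB(T)=0$ for every map $\BB$ with a bridge. Then
\[ M_T(z)=C_T\big(zM_T(z)^{p/2}\big). \]
\end{theorem}

There is no map on $[n]$ when $pn$ is odd, so only integer powers of $M_T$ occur.

\paragraph{Wishart tensors.}
Write $p=p_1+p_2$ with $p_1,p_2\geq1$. Let $x_1,\ldots,x_k$ be random tensors of order $p_1$ and $y_1,\ldots,y_k$ random tensors of order $p_2$, as follows.
\begin{itemize}
\item[-] If $p$ is even, then $p_1=p_2$, $y_l=x_l$, and all entries of the $x_l$ are independent. We set $\varepsilon=1$.
\item[-] If $p$ is odd, all entries of the $x_l$ and the $y_l$ are independent. We set $\varepsilon=2$.
\end{itemize}
Put $q=\varepsilon p/2$. The entries are real and centered, with variance $q$, and their moments of each order are bounded uniformly in $N$ and in the indices. They need not have the same law. The \emph{Wishart tensor} $\cW_N$ is the average, over all permutations of the $p$ legs, of
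\begin{equation}\label{eq:W}
N^{-p/2}\sum_{l=1}^k x_l\otimes y_l .
\end{equation}
The free Poisson law $f_{p,t}$ of \cite{Bonnin} has the Fuss-Narayana moments
\begin{equation}\label{eq:FN}
m_{\varepsilon n}(f_{p,t})=\sum_{b=1}^n\frac1b\binom{n-1}{b-1}\binom{qn}{b-1}t^b,\qquad n\geq1,
\end{equation}
and its odd moments vanish when $p$ is odd.

\begin{theorem}[High order Mar\v{c}enko-Pastur theorem]\label{thm:MP}
Let $\cW_N$ be as above, with $qk/N=t+\cO(1/N)$ and $t\in(0,\infty)$. For every fixed $n\geq1$, as $N\to\infty$,
\[
\dE[m_n(\cW_N)]=m_n(f_{p,t})+\cO(1/N)\qquad\text{and}\qquad \mathrm{Var}[m_n(\cW_N)]=\cO(1/N^2).
\]
\end{theorem}

\paragraph{Earlier proofs and borrowed ideas.}
Bonnin proves Theorem \ref{thm:MC} by decomposing an arbitrary pair $\BB'\leq\BB$ along the edges of the root component of $\BB'$. We need only the effect of a single switch, together with Speicher's first-block recursion for non-crossing partitions \cite{Speicher}.

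The original proof of Theorem \ref{thm:MP} adapts the method of Bai and Silverstein \cite{BS}. It sorts a family of bipartite graphs into three classes and computes symmetry factors for each parity of $p$. It then puts the dominant graphs in bijection with divisible non-crossing partitions and applies Edelman's enumeration \cite{Edelman}. The variance needs a further argument. From this method we keep only the count of distinct indices and a parity argument. Both are classical, and appear for tensors in \cite{BonninWigner,Bonnin,BI}.

The closest antecedent of our computation is \cite{Gurau}, which treats Gaussian Wigner tensors by averaging a partition function and passing to its radial part. There, the exchange of expectation and logarithm is justified by the replica trick or the melonic expansion, and the integral is evaluated at a saddle point. Here the exchange follows from Proposition \ref{prop:bound}, and a first-order recursion replaces the saddle point. Smith \cite{Smith} uses the moment recursion of a Gamma variable in a similar way for melonic tensor models, and \cite{CDNT} studies matrix products through a radial reduction of averaged spherical integrals.

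\subsection{Organization of the paper}
Section \ref{sec:MC} proves Theorem \ref{thm:MC} and Section \ref{sec:MP} proves Theorem \ref{thm:MP}. Neither proof uses the other.

\section{Moments and free cumulants}\label{sec:MC}

\subsection{Going up in the poset}

A switch inside one component cannot lower $\gamma$. Hence every step up in the poset switches two edges from different components and merges these components. In particular, a map below $\BB$ amounts to a choice of one map below each component of $\BB$. Since $\BB(T)$ is multiplicative over components, \eqref{eq:cum} shows that $\kappa_\BB(T)$ is too.

\begin{lemma}\label{lem:up}
Let $\BB$ be a bridgeless map whose components have $e_1,\ldots,e_r$ edges. Every map $\BB''\geq\BB$ is bridgeless. The number $K(e_1,\ldots,e_r)$ of connected maps $\BB''\geq\BB$ depends only on $e_1,\ldots,e_r$, and in particular not on $p$.
\end{lemma}

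\begin{proof}
Take two edges in different components. Both components stay connected when these edges are deleted. So each of the two possible switches merges the components, and the two new edges lie on a cycle. A cycle through a deleted edge can be rerouted through the new edges and the other component. Hence no bridge is created.

Thus the steps up from $\BB$, and all later ones, are exactly the following: choose two edges in different components, switch them in either way, and merge the two components. This rule involves only the matching and the partition of the half-edges into components. Up to renaming the half-edges, these data are determined by $e_1,\ldots,e_r$.
\end{proof}

\subsection{Reduction to the matrix case}

\begin{proof}[Proof of Theorem \ref{thm:MC}]
If $p$ is even no map has a bridge, since deleting it would leave a component with exactly one vertex of odd degree. So in both cases $\BB(T)=0$ whenever $\BB$ has a bridge. By Lemma \ref{lem:up}, all maps below such a $\BB$ have a bridge, and $\kappa_\BB(T)=0$ follows from \eqref{eq:cum} by induction.

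Sum \eqref{eq:cum} over $\BB\in\cC_n$ and divide by $p^nn!$. A bridgeless $\BB'$ whose components have $n_1,\ldots,n_r$ vertices appears $K(pn_1/2,\ldots,pn_r/2)$ times. Its components can be ordered in $r!$ ways, and there are $n!/\prod_i n_i!$ ordered partitions of $[n]$ with given sizes. Therefore
\begin{equation}\label{eq:univ}
\frac{m_n(T)}{pn}=\sum_{r\geq1}\frac1{r!}\sum_{n_1+\cdots+n_r=n}
K\Big(\frac{pn_1}{2},\ldots,\frac{pn_r}{2}\Big)\prod_{i=1}^r\frac{\kappa_{n_i}(T)}{pn_i},
\end{equation}
where the $n_i$ are positive and the $pn_i$ are even. Now index by the number of edges: set $\tilde m_e=m_n(T)$ and $\tilde\kappa_e=\kappa_n(T)$ if $e=pn/2$, and $\tilde m_e=\tilde\kappa_e=0$ for the other integers $e\geq 0$. For all $e\geq1$ we get
\begin{equation}\label{eq:edges}
\frac{\tilde m_e}{2e}=\sum_{r\geq1}\frac1{r!}\sum_{e_1+\cdots+e_r=e}K(e_1,\ldots,e_r)\prod_{i=1}^r\frac{\tilde\kappa_{e_i}}{2e_i}.
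\end{equation}

This is the count \eqref{eq:univ} for $2$-regular maps, in which a cycle of length $j$ has weight $\tilde\kappa_j$. Reading that count backwards, $\tilde m_e$ is the total weight of the maps below a cycle of length $e$. A step down cuts a cycle into two arcs and closes each of them, so these maps correspond to the non-crossing partitions of $[e]$:
\[ \tilde m_e=\sum_{\pi\in NC(e)}\ \prod_{B\in\pi}\tilde\kappa_{|B|}. \]
If the block containing $1$ has size $j$, it leaves $j$ gaps, each carrying an arbitrary non-crossing partition, possibly empty. Hence $\tilde M(s)=\sum_{e\geq0}\tilde m_es^e$ satisfies Speicher's equation $\tilde M(s)=\sum_{j\geq0}\tilde\kappa_js^j\tilde M(s)^j$. Writing $z^n$ for $s^{pn/2}$ gives the theorem.
\end{proof}

\begin{remark}\label{rk:odd}
The hypothesis on bridges cannot be dropped. Take $p=3$, $N=1$ and $T=1$. The $15$ maps on two vertices are connected, and $9$ of them have a bridge. Two of these $15$ maps are merged by all $18$ switches between them, unless both have a bridge, in which case the two switches of the bridges fail. The count above then gives
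\[
m_4=\kappa_4+\frac{3\,(18\cdot15^2-2\cdot9^2)}{3^3\cdot 3!}=\kappa_4+72,
\]
whereas the formula would give $m_4=\kappa_4+3\kappa_2m_2=\kappa_4+75$.
\end{remark}

\section{The free Poisson limit}\label{sec:MP}

We write $c_r$ for the classical joint cumulant, a sum over the partitions $\pi$ of $[r]$:
\begin{equation}\label{eq:cr}
c_r(\xi_1,\ldots,\xi_r)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\dE\prod_{a\in B}\xi_a .
\end{equation}
Recall that $c_1$ is the mean, $c_2$ is the covariance, and $c_r$ is multilinear and vanishes if its arguments split into two independent nonempty groups. Set $X_n=Nm_n(\cW_N)$. Under the assumptions of Theorem \ref{thm:MP}, we prove two propositions.

\begin{proposition}\label{prop:bound}
\leavevmode
\begin{itemize}
\item[(i)] $\dE X_n=\cO(N)$, and $\dE X_n$ changes by $\cO(1)$ if the entries are replaced by centered Gaussian variables of the same variance.
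\item[(ii)] For fixed $r\geq2$ and $n_1,\ldots,n_r\geq 1$, we have $c_r(X_{n_1},\ldots,X_{n_r})=\cO(1)$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:gauss}
If the entries are Gaussian, then $\dE[m_n(\cW_N)]=m_n(f_{p,t})+\cO(1/N)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:MP}]
The mean is given by Propositions \ref{prop:bound}(i) and \ref{prop:gauss}. The variance is the case $r=2$ of Proposition \ref{prop:bound}(ii).
\end{proof}

\subsection{The partition function}

All series below are formal. Expectations and $\cO(\cdot)$ estimates apply to each coefficient separately. Let $\phi$ be a standard Gaussian vector of $\dR^N$, independent of everything else. The next identity is due to Gurau \cite{Gurau}; see also \cite{JKM}.

\begin{lemma}\label{lem:wick}
The series $Z_T(z)=\dE_\phi\exp\big(\frac zp\langle T,\phi^{\otimes p}\rangle\big)$ satisfies
\[ \log Z_T(z)=\sum_{n\geq1}\frac{Nm_n(T)}{pn}\,z^n. \]
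\end{lemma}

\begin{proof}
By Wick's formula, $\dE_\phi\langle T,\phi^{\otimes p}\rangle^n$ is the sum of $N^{\gamma(\BB)}\BB(T)$ over all maps on $[n]$. This weight is multiplicative over components, so the exponential formula gives
$\log Z_T=\sum_{n\geq1}\frac{z^n}{p^nn!}\sum_{\BB\in\cC_n}N\,\BB(T)$. Now apply \eqref{eq:mom}.
\end{proof}

In particular, symmetrizing a tensor does not change its moments. From now on we take $\cW_N$ to be the tensor \eqref{eq:W} itself.

\subsection{Proof of Proposition \ref{prop:bound}}

Up to a constant factor, $N^{pn/2}X_n$ is the sum over $\BB\in\cC_n$, $j:E(\BB)\to[N]$ and $l:[n]\to[k]$ of the monomials
\[
\xi=\prod_{v=1}^n\,(x_{l(v)})_{j(v,1),\ldots,j(v,p_1)}\;(y_{l(v)})_{j(v,p_1+1),\ldots,j(v,p)} .
\]
We call the values of $j$ and $l$ \emph{labels}, and regard $[N]$ and $[k]$ as disjoint sets. An entry of a tensor of order $d\in\{p_1,p_2\}$ is said to have order $d$. It carries $d+1$ labels, counted with repetition. Each edge and each vertex of $\BB$ supplies its label twice, and $\BB$ is connected. Hence:
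\begin{itemize}
\item[(a)] every label occurs an even number of times in $\xi$;
\item[(b)] any two factors of $\xi$ are joined by a chain of factors in which consecutive ones share a label.
\end{itemize}

Fix $r\geq1$. We may assume that every $pn_a$ is even, since otherwise $X_{n_a}=0$. Let $H=p(n_1+\cdots+n_r)/2$. By multilinearity,
\begin{equation}\label{eq:expand}
c_r(X_{n_1},\ldots,X_{n_r})=\mathrm{const}\cdot N^{-H}\sum c_r(\xi_1,\ldots,\xi_r),
\end{equation}
where the sum runs over the choices of $(\BB,j,l)$ for each argument. The terms are uniformly bounded by the moment assumption. Since $k=\cO(N)$, there are $\cO(N^L)$ terms with $L$ distinct labels.

Two kinds of terms vanish, whatever the laws of the entries, and we discard them. In the first kind, some entry occurs exactly once in $\xi_1\cdots\xi_r$; then every product in \eqref{eq:cr} is zero. In the second, the $\xi_a$ split into two nonempty groups with no entry in common; these groups are independent.

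In a remaining term, (b) allows us to list the distinct entries $\eta_1,\ldots,\eta_s$ so that each one after the first shares a label with an earlier one. Let $d_i$ be the order of $\eta_i$. Then $\eta_1$ brings at most $d_1+1$ labels, and each later $\eta_i$ brings at most $d_i$ new ones. The orders of all factors of $\xi_1\cdots\xi_r$ add up to $2H$, and each $\eta_i$ occurs at least twice. Hence
\begin{equation}\label{eq:L}
L\leq1+d_1+\cdots+d_s\leq1+H .
\end{equation}
The terms with $L\leq H$ contribute $\cO(1)$ to \eqref{eq:expand}. If $L=H+1$, both inequalities are equalities. Then every $\eta_i$ occurs exactly twice, and, as $d_i\geq1$, it has a label which occurs once in $\eta_i$ and in no earlier entry.

For $r=1$, the terms with $L=H+1$ contribute $\cO(N)$ and involve only the variances of the entries. This proves (i).

For $r\geq2$, there is no such term. Indeed, $\xi_1$ shares an entry with another monomial, so some entry would occur exactly once in $\xi_1$. Let $\eta_i$ be the last such entry in the list, and take a label which occurs once in $\eta_i$ and in no earlier entry. Every later entry occurs zero or two times in $\xi_1$. So this label occurs an odd number of times in $\xi_1$, contrary to (a). This proves (ii). \qed

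\subsection{Proof of Proposition \ref{prop:gauss}}

Set
\[
A=\dE Z_{\cW_N},\qquad w=z^\varepsilon,\qquad D=\frac pN\,z\frac{d}{dz}=\frac{2q}{N}\,w\frac{d}{dw},\qquad U=D\log A .
\]

\paragraph{Exchanging expectation and logarithm.}
By Lemma \ref{lem:wick}, $A=\dE e^F$ with $F=\sum_{n\geq1}X_nz^n/(pn)$. In the cumulant expansion $\log\dE e^F=\sum_{r\geq1}c_r(F,\ldots,F)/r!$, each power of $z$ receives finitely many terms, because $F$ has no constant term. Proposition \ref{prop:bound}(ii) therefore gives $\log A=\dE F+\cO(1)$. Applying $D$,
\begin{equation}\label{eq:U}
U=\sum_{n\geq1}\dE[m_n(\cW_N)]\,z^n+\cO(1/N).
\end{equation}
In particular $U=\cO(1)$, by Proposition \ref{prop:bound}(i).

\paragraph{Computing $A$.}
Given $\phi$, the variable $\langle x_l,\phi^{\otimes p_1}\rangle$ is centered Gaussian with variance $q|\phi|^{2p_1}$, and likewise for $y_l$. So with $R=|\phi|^2/N$,
\[
\frac1p\langle\cW_N,\phi^{\otimes p}\rangle=\frac\varepsilon2\,R^{p/2}\sum_{l=1}^kg_lh_l ,
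\]
where the pairs $(g_l,h_l)$ of standard Gaussian variables are independent of each other and of $\phi$. For even $p$ we have $h_l=g_l$ and $\dE e^{ug_l^2/2}=(1-u)^{-1/2}$. For odd $p$, $g_l$ and $h_l$ are independent and $\dE e^{ug_lh_l}=(1-u^2)^{-1/2}$. In both cases,
\[ A=\dE\,(1-wR^q)^{-k/2}. \]
The chi-square moments are $\dE R^m=\prod_{i=0}^{m-1}(1+2i/N)$. Hence the coefficients of $A=\sum_na_nw^n$ satisfy
\[
(n+1)\,a_{n+1}=\Big(\frac k2+n\Big)\prod_{i=0}^{q-1}\Big(1+\frac{2i}N+\frac{2qn}N\Big)\,a_n .
\]
Multiply by $2qw^{n+1}/N$ and sum over $n\geq0$. Since $Dw^n=(2qn/N)w^n$, we obtain
\begin{equation}\label{eq:ode}
DA=w\Big(\frac{qk}N+D\Big)\prod_{i=0}^{q-1}\Big(1+\frac{2i}N+D\Big)A .
\end{equation}

\paragraph{Passing to the limit.}
For any series $f=\cO(1)$ we have $Df=\cO(1/N)$, so
\[ D(fA)=(Uf+Df)A=\big(Uf+\cO(1/N)\big)A . \]
Use this for each of the $q+1$ factors in \eqref{eq:ode}, starting from $f=1$, and divide by $A$:
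\[ U=w\,(t+U)(1+U)^q+\cO(1/N). \]
Let $V$ be the series defined by $V=w\,\Phi(V)$, where $\Phi(s)=(t+s)(1+s)^q$. The coefficient of $w^n$ in $w\,\Phi(U)$ is a fixed polynomial in the coefficients of $U$ of degree less than $n$. By induction on $n$, it follows that $U=V+\cO(1/N)$. Finally, Lagrange inversion gives
\[
[w^n]V=\frac1n[s^{n-1}]\,\Phi(s)^n=\frac1n\sum_{b=1}^n\binom nb\binom{qn}{b-1}t^b .
\]
This is \eqref{eq:FN}, because $\frac1n\binom nb=\frac1b\binom{n-1}{b-1}$. Since $w=z^\varepsilon$, comparison with \eqref{eq:U} ends the proof. \qed

\begin{remark}\label{rk:norm}
Other normalizations follow by homogeneity. If the entries of $x_l$ and $y_l$ have fixed variances $\sigma_x^2,\sigma_y^2>0$ and $k/N=\tau+\cO(1/N)$, then Theorem \ref{thm:MP} holds with the limit
\[ (\sigma_x\sigma_y/q)^n\,m_n(f_{p,q\tau}). \]
This covers the model in the earlier version of \cite{Bonnin}, where $\tau=t$ and, for even $p$, $\sigma_x^2=(q!)^{-1/q}$. The limit $f_{p,t}$ stated there is correct for $p=2$ but not in general. For $p=4$ the $x_l$ are matrices, and directly from \eqref{eq:mom},
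\[
\dE[m_1(\cW_N)]=\frac1{N^3}\sum_{l=1}^k\dE\big[(\mathrm{Tr}\,x_l)^2+\mathrm{Tr}(x_l^2)+\mathrm{Tr}(x_lx_l^{\intercal})\big]
=\sigma_x^2\,\frac kN\Big(1+\frac2N\Big).
\]
With those constants this tends to $t/\sqrt2$, whereas $m_1(f_{4,t})=t$.
\end{remark}

\end{document}
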